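# On the generic regularity of the value function of cone-preserving and area-expanding switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon value functions of discrete-time switched linear systems with a positive definite quadratic state cost. These functions can be non-differentiable on dense sets. We determine their generic behavior in two open classes of systems, in every dimension $n\ge2$. First, suppose that the modes map a proper cone into its interior, as positive matrices do. For an open and dense set of such systems and costs, the optimal value function (of a stabilizable system) and the worst-case value function (of a stable system) are, on the cone, the minimum and the maximum of finitely many quadratic forms. All optimal signals from nonzero states of the cone are then eventually periodic. Second, suppose that the system is stabilizable and expands two-dimensional areas. For an open and dense set of such systems and costs, the optimal value function is differentiable at no nonzero state. By contrast, it is locally Lipschitz continuous for every stabilizable system that contracts areas. Both generic results follow from one zero-entropy theorem, which we prove for a dense set of rational systems by $p$-adic methods.

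## I. Introduction

A switched linear system evolves by applying, at each step, one matrix from a finite list. Given a cost on the states, its *optimal value function* is the smallest total cost that the switching can achieve, and its *worst-case value function* is the largest. For quadratic costs, the finite-horizon versions of these functions are piecewise quadratic [2]. Whether such a finite description survives at infinite horizon decides whether piecewise quadratic templates can be exact.

Berger [1] showed that it need not survive. He constructed stable systems whose value functions are non-differentiable on dense sets, although they are Lipschitz continuous and hence differentiable almost everywhere. His construction uses scaled irrational rotations, so it leaves open what happens for a typical system. He also asked for conditions under which the value functions are piecewise differentiable.

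We answer these questions for two open classes of systems with positive definite quadratic costs, and the answers are opposite. Here *generic* means belonging to an open and dense set of matrices and costs in the class.

- **Cone-preserving systems** (Theorem 2). Suppose that every mode maps a proper cone into its interior. Generically, finitely many eventually periodic signals account for all optimal behavior on the cone. The value function there has finitely many quadratic pieces, and for rational data on the nonnegative orthant it can be computed exactly. This holds for the optimal value function of stabilizable systems and for the worst-case value function of stable systems.
- **Area-expanding systems** (Theorem 3). Suppose that the system is stabilizable and expands two-dimensional areas. In the plane, area expansion means $|\det A_i|>1$ for all $i$. Generically, the optimal value function is differentiable at no nonzero state. For a dense set of these systems, this holds for *every* positive definite cost.

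We also show that stabilizability and area contraction imply local Lipschitz continuity (Theorem 1). For quadratic costs, the almost-everywhere differentiability in [1] therefore extends beyond stable systems, but not to all stabilizable ones.

Both generic results concern trajectories along which the value function is touched by quadratic forms. In either class, one of the state and the touching form is determined by the past of the signal, and the other by its future. We show that such signals have zero entropy when the matrices are rational and satisfy certain congruences. The congruences can be met arbitrarily close to any real system. In the first class, small entropy lets us perturb away all ties between modes on these trajectories. In the second, a single point of differentiability would force the entropy to be bounded away from zero.

### Related work

The convergence of the finite-horizon value functions is studied in [2], and path-complete bounds on the worst-case value function in [4]. For constrained piecewise affine systems with polyhedral costs, [5] gives an example with infinitely many pieces and a condition for finiteness. That condition relies on steering to the origin in one step. The nowhere differentiable value function in [3] is that of an autonomous nonlinear map. In our setting the dynamics is linear, and the difficulty is that the optimal feedback is unknown and could compensate for irregularities. Systems that are stabilizable only by state-dependent switching are studied in [6].

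The closest methods come from ergodic optimization. Bochi and Rams [8], building on Bousch and Mairesse [7], proved zero entropy for growth-optimizing products of dominated $2\times2$ matrices under a nonoverlapping condition. Step 2 in the proof of our Proposition 2 is a version of their countability argument. We assume no separation over the reals. Generic periodicity in infinite-dimensional spaces of costs is proved in [9], [10]. The strategy of passing from zero entropy to periodicity by excluding parameters is used in [10]. Here only the entries of the matrices may be perturbed. For typical periodicity of piecewise contractions of an interval, see [11]. The use of a $p$-adic absolute value to separate matrix products goes back to Tits [12]. Our combination of arithmetic separation with entropy is inspired by Hochman [13].

*Notation.* We fix $n,m\ge2$ and write $[m]=\{1,\dots,m\}$. The space $\mathbb S$ of symmetric $n\times n$ matrices has dimension $d=n(n+1)/2$ and inner product $\langle X,Y\rangle=\operatorname{tr}XY$. We write $P[x]=x^\top Px$ and $R(G)X=GXG^\top$. The Euclidean norm of $x$ is $|x|$, and $|x\wedge y|$ is the area of the parallelogram spanned by $x$ and $y$. The letter $C$ denotes positive constants that may change from line to line.

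## II. Problem statement

### A. Switched linear systems

A system is a tuple $A=(A_1,\dots,A_m)$ of real $n\times n$ matrices. A signal $\sigma:\mathbb N\to[m]$ and an initial state $x_0$ define the trajectory
$$x_{t+1}=A_{\sigma_t}x_t .$$
For a word $w=w_0\cdots w_{t-1}$ of length $|w|=t$, we put $A_w=A_{w_{t-1}}\cdots A_{w_0}$. We denote by $w|s$ the prefix of length $s$. A *factor* is a block of consecutive letters.

The system is:

- *stable* if its joint spectral radius is smaller than one;
- *stabilizable* if, for every $x_0$, some signal gives $x_t\to0$;
- *cone-preserving* for a proper cone $\mathcal K$ (closed, convex, pointed, with nonempty interior) if $A_i(\mathcal K\setminus\{0\})\subseteq\operatorname{int}\mathcal K$ for all $i$;
- *area-contracting* if there are $C$ and $b>1$ with $|A_wx\wedge A_wy|\le Cb^{-|w|}|x\wedge y|$ for all $w,x,y$;
- *area-expanding* if there are $C$ and $b>1$ with
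$$|A_wx\wedge A_wy|\ge C^{-1}b^{|w|}|x\wedge y|\quad\text{for all }w,x,y. \tag{1}$$

Condition (1) holds exactly when, for some $t$, all words of length $t$ multiply areas by at least $2$. It is thus an open condition with locally uniform constants, and it implies that the modes are invertible. Stable systems are area-contracting. In the plane, area contraction means $|\det A_i|<1$ for all $i$.

### B. Optimal and worst-case value functions

A *problem* is a pair $z=(A,Q)$ with $Q\in\mathbb S$ positive definite. Its value functions are
$$J^\star(x_0)=\inf_\sigma\sum_{t\ge0}Q[x_t],\qquad J^\circ(x_0)=\sup_\sigma\sum_{t\ge0}Q[x_t].$$
We consider $J^\star$ only for stabilizable systems and $J^\circ$ only for stable ones. We write $J$ for either function. The Bellman equations are
$$J^\star(x)=Q[x]+\min_iJ^\star(A_ix),\qquad J^\circ(x)=Q[x]+\max_iJ^\circ(A_ix).$$
In both cases, a letter is *optimal at $x$* if it attains the extremum. A signal or trajectory is *optimal* if each letter is optimal at the current state. The following facts are standard.

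**Proposition 1.** Stability and stabilizability are open conditions. The function $J$ is homogeneous of degree two in $x$ and jointly continuous in $(x,z)$. Locally uniformly in $z$, there are $C$ and $\gamma<1$ such that $Q[x]\le J(x)\le C|x|^2$, and such that optimal trajectories satisfy
$$|x_t|\le C\gamma^{t-s}|x_s|\qquad(s\le t). \tag{2}$$
A signal attains $J(x_0)$ if and only if it is optimal.

*Proof.* If $A$ is stabilizable, compactness gives finitely many words such that each unit vector $x$ satisfies $|A_wx|<1/2$ for one of them. This persists under perturbation, and concatenating these words gives $J^\star\le C|x|^2$. For stable systems, openness and the same bound follow from a common contracting norm.

An optimal step decreases $J$ by $Q[x_t]\ge J(x_t)/C$. This gives (2), and the last assertion follows by telescoping the Bellman equation.

The horizon-$T$ value functions $J_T\le J$ are jointly continuous. By (2), they converge locally uniformly in the worst-case setting. In the optimal setting, a minimizing trajectory of horizon $T$ has a time $s<T$ with $Q[x_s]\le J^\star(x_0)/T$. Hence $J^\star(x_0)\le J_T(x_0)+C|x_0|^2/T$. ∎

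## III. Lipschitz continuity under area contraction

For quadratic costs, the next result extends the Lipschitz theorem for $J^\star$ in [1] beyond stable systems.

**Theorem 1.** If $A$ is stabilizable and area-contracting, then $J^\star$ is locally Lipschitz continuous for every positive definite $Q$.

*Proof.* By homogeneity and symmetry, it suffices to prove $J^\star(y_0)\le J^\star(x_0)+C\delta$ for unit vectors with $\delta=|x_0-y_0|\in(0,1)$. Let $x_t$ be an optimal trajectory, and let $y_t$ follow the same signal. Let $T$ be the first time with $|x_T|^2\le\delta$.

For $t<T$, write $y_t=\tau_tx_t+e_t$ with $e_t\perp x_t$. Area contraction gives $|e_t||x_t|\le Cb^{-t}\delta$, so $|e_t|\le Cb^{-t}\sqrt\delta$. Moreover $|\tau_0-1|\le\delta$, and $|\tau_{t+1}-\tau_t|\le C|e_t|/|x_{t+1}|$ for $t+1<T$. With (2), this yields
$$|\tau_t-1||x_t|^2\le C\delta\Big(\gamma^t+\sum_{s<t}b^{-s}\gamma^{t-s}\Big).$$
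The bracket is summable in $t$. Since $|x_t|^2>\delta$, we also get $|\tau_t|\le C$. Expanding $Q[y_t]$ now gives $\sum_{t<T}(Q[y_t]-Q[x_t])\le C\delta$.

Finally, $|y_T|\le|\tau_{T-1}||x_T|+C|e_{T-1}|\le C\sqrt\delta$. Thus
$$J^\star(y_0)\le\sum_{t<T}Q[y_t]+J^\star(y_T)\le J^\star(x_0)+C\delta.\qquad∎$$

## IV. Generic structure of the value functions

We now state the main results. For a signal $\sigma$, let $P_\sigma=\sum_{t\ge0}A_{\sigma|t}^\top QA_{\sigma|t}$ when this series converges.

**Theorem 2.** Let $\mathcal K$ be a proper cone. Among the problems whose system is cone-preserving for $\mathcal K$ and stabilizable, there is an open and dense set of problems $z$ with the following property. There is a finite set $\mathcal S$ of eventually periodic signals such that, for all problems near $z$, every optimal signal from a state of $\mathcal K\setminus\{0\}$ belongs to $\mathcal S$, and
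$$J^\star(x)=\min_{\sigma\in\mathcal S}x^\top P_\sigma x\qquad\text{for all }x\in\mathcal K .$$
The entries of each $P_\sigma$ are rational functions of $(A,Q)$ with rational coefficients. The same statement holds for $J^\circ$, with "stable" in place of "stabilizable" and $\max$ in place of $\min$.

**Corollary 1.** Let $\mathcal K$ be the nonnegative orthant. There is an algorithm that computes the value function on $\mathcal K$ exactly, for every rational problem in the open and dense sets of Theorem 2.

*Proof.* Enumerate the finite sets of eventually periodic signals whose period has a Schur stable product. For each set, form the corresponding minimum or maximum $V$ of rational quadratic forms. Decide by quantifier elimination whether $V$ satisfies the Bellman equation on $\mathcal K$. By Theorem 2, the test eventually succeeds.

Suppose that it does, in the case of $J^\star$. Then $V\ge J^\star$, because $V$ is a minimum of achievable costs. Iterating the Bellman inequality for $V$ along an optimal trajectory, and using (2), gives $V\le J^\star$. For $J^\circ$, both inequalities are reversed. ∎

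**Theorem 3.** Among the problems whose system is stabilizable and area-expanding, there is an open and dense set on which $J^\star$ is differentiable at no $x\ne0$. More precisely, for each problem in this set there is $\alpha<1$ such that
$$\limsup_{y\to x}\frac{|J^\star(y)-J^\star(x)|}{|y-x|^\alpha}=\infty\qquad\text{for every }x\neq0 .$$
The set contains every problem of the class whose system is arithmetic in the sense of Section IV-A, whatever the positive definite cost $Q$.

For these problems, $J^\star$ agrees on no nonempty open set with a locally Lipschitz function or with a semialgebraic function.

The class in Theorem 3 is nonempty in every dimension. In the plane, take the Stanford–Urbano system, which consists of a rotation by $\pi/4$ and $\operatorname{diag}(1/2,2)$. It can shrink any state by a factor $0.9$ within four steps [6, Example 1]. Scaled by $\rho\in(0,1)$, it falls under Theorem 1. Scaled by $\rho\in(1,1.02]$, it lies in the class of Theorem 3. So the determinant threshold in Theorem 1 cannot be raised.

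In dimension $n$, take two rotations generating a dense subgroup of $SO(n)$, scale them by $1+\varepsilon$, and add the mode $\operatorname{diag}(1/2,3,\dots,3)$. Each mode expands areas. Words of bounded length in the rotations bring every direction close to the first axis, so the system is stabilizable for small $\varepsilon>0$.

### A. Arithmetic systems

Fix an odd prime $p>m$. Let $e_1,\dots,e_n$ be the standard basis. Define $N$ by $Ne_1=0$ and $Ne_j=e_{j-1}$ for $j>1$, and let $D=\operatorname{diag}(p^{2^1},\dots,p^{2^n})$. We call $A$ *arithmetic* if its entries are rational and, for every $i\in[m]$,

- **(A1)** $A_i\in2^i\,GL_n(\mathbb Z_2)$;
- **(A2)** $A_i=U_iD^2V_i$, where $U_i,V_i\in\mathbb Z_p^{n\times n}$ satisfy $U_i\equiv I+ipN^\top$ and $V_i\equiv I+ipN\pmod{p^2}$.

**Lemma 1.** Arithmetic systems are dense in $(\mathbb R^{n\times n})^m$. For such a system, all $A_i$, and all $A_i\pm A_j$ with $i\ne j$, are invertible.

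*Proof.* Condition (A1) holds on a nonempty open subset of $\mathbb Q_2^{n\times n}$. Condition (A2) holds on a nonempty open subset of $\mathbb Q_p^{n\times n}$, as one sees by fixing $U_i$ and varying $V_i$. By weak approximation, $\mathbb Q$ is dense in $\mathbb R\times\mathbb Q_2\times\mathbb Q_p$. Finally, $A_i\pm A_j\in2^iGL_n(\mathbb Z_2)$ for $i<j$. ∎

In the next three lemmas, $A$ is arithmetic and $t\ge1$.

**Lemma 2.** Let $P,Q\in\mathbb S$ with $Q\ne0$. At most one word $w$ of length $t$ satisfies
$$P=\sum_{s<t}A_{w|s}^\top QA_{w|s}+A_w^\top PA_w. \tag{3}$$

*Proof.* Let $M_i=R(A_i^\top)$ and $M_w=M_{w_0}\cdots M_{w_{t-1}}$. By (A1), $M_i\in4^iGL_d(\mathbb Z_2)$. So $I-M_w$ is invertible, and (3) says that $P=F_wQ$ for the rational matrix
$$F_w=(I-M_w)^{-1}\sum_{s<t}M_{w|s}.$$
Over $\mathbb Q_2$, we have $F_w=\sum_{s\ge0}M_{w^\infty|s}$, where $w^\infty=www\cdots$.

Let $u\neq v$ have length $t$. Let $g$ be their longest common prefix, and suppose that their next letters are $i<j$. Then
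$$F_u-F_v=M_gM_i\big(I+E-M_i^{-1}M_j(I+E')\big),$$
where $E$, $E'$ and $M_i^{-1}M_j$ vanish modulo $4$. Thus $\det(F_u-F_v)$ is a nonzero rational number, and $F_uQ\ne F_vQ$. ∎

**Lemma 3.** Let $X,Y$ be nonzero symmetric matrices over $\overline{\mathbb Q}_p$. At most $(mt)^{2d}$ words $w$ of length $t$ satisfy $\langle Y,R(A_w)X\rangle=0$.

*Proof.* We use the coordinates $X_{jk}$, $j\le k$, and their maximal $p$-adic absolute value $\|X\|$. The weights $2^j+2^k$ are distinct even integers. Number the coordinates by increasing weight, and let $E_1=e_1e_1^\top,E_2,\dots,E_d$ be the corresponding basis. Then $R(D)$ is diagonal, and the absolute values of successive diagonal entries decrease by a factor of at least $p^2$. Moreover,
$$R(U_i)\equiv I\pmod p,\qquad R(V_i)\equiv I+ip\hat N\pmod{p^2},$$
where $\hat NX=NX+XN^\top$. For $\ell>1$, the matrix $\hat NE_\ell$ is a combination of $E_1,\dots,E_{\ell-1}$. It is nonzero modulo $p$, since its nonzero coefficients are $1$ or $2$.

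*An index.* For $X\ne0$ and a letter $i$, let $\operatorname{ind}(X,i)$ be the first position of a largest coordinate of $R(D)R(V_i)X$. Put $\ell=\operatorname{ind}(X,i)$ and $X^+=R(A_i)X$. Applying $R(D)^{-1}$ to $R(D)R(V_i)X$ gives (a) below, and applying $R(U_i)R(D)$ gives (b):

- (a) the coordinates of $R(V_i)X$ before position $\ell$ have absolute value at most $p^{-2}\|X\|$;
- (b) the coordinates of $X^+$ after position $\ell$ have absolute value at most $p^{-1}\|X^+\|$.

Normalize $\|X^+\|=1$, and let $\ell'=\operatorname{ind}(X^+,j)$ for a next letter $j$. By (a), the coordinates of $X^+$ before $\ell'$ have absolute value at most $p^{-1}$. Together with (b), this forces $\ell'\le\ell$. If $\ell'=\ell$, then $X^+$ is within $p^{-1}$ of $uE_\ell$ for a unit $u$.

If $\ell>1$, at most one letter $j$ gives $\ell'=\ell$. Indeed, for two such letters $j\ne j'$, the difference $(R(V_j)-R(V_{j'}))X^+$ is within $p^{-2}$ of $(j-j')pu\hat NE_\ell$. It therefore has a coordinate before $\ell$ of absolute value $p^{-1}$, contradicting (a).

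The matrices $A_i^\top=V_i^\top D^2U_i^\top$ also satisfy (A2). The same facts therefore hold for their index, which we denote by $\operatorname{ind}^*$.

*Counting.* Let $w$ be a solution. Put
$$X_s=R(A_{w|s})X,\qquad Y_t=Y,\qquad Y_s=R(A_{w_s}^\top)Y_{s+1}.$$
Then $\langle Y_s,X_s\rangle=0$ for all $s$. The sequence $\ell_s=\operatorname{ind}(X_s,w_s)$ is nonincreasing, and $\ell_s^*=\operatorname{ind}^*(Y_{s+1},w_s)$ is nondecreasing. We cannot have $\ell_{s-1}=\ell_s^*=1$. Otherwise, by (b), the first coordinate would strictly dominate in both $X_s$ and $Y_s$, and their pairing would be nonzero.

Let $g$ be the first $s$ with $\ell_s=1$, or $g=t-1$ if there is none. For $s<g$ we have $\ell_s>1$. So $w_s$ is determined by the earlier letters, except when $s=0$ or $\ell_s<\ell_{s-1}$. There are at most $d-1$ such exceptions. For $s>g$ we have $\ell_s^*>1$. So $w_s$ is determined by the later letters, again with at most $d-1$ exceptions. The word is thus determined by $g$, $w_g$, and at most $2d-2$ further positions with their letters. ∎

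**Lemma 4.** There is $C_0$, depending only on $A$, with the following property. For every unit vector $x\in\mathbb R^n$ and every $Y\in\mathbb S$ of norm one, at most $(mt)^{2d}$ words $w$ of length $t$ satisfy $|Y[A_wx]|\le e^{-C_0t}$.

*Proof.* Let $W$ be the set of these words. Rescale $x$ and $Y$ so that an entry of largest absolute value in each equals $1$. This changes the bound by a constant factor. Let $q$ be a common denominator of the entries of $A$. Regard $f_w=q^{2t}Y[A_wx]$ as a polynomial in the remaining entries of $x$ and $Y$. It has degree at most three, and integer coefficients bounded by $e^{Ct}$.

Suppose that the $f_w$, $w\in W$, have no common zero over $\overline{\mathbb Q}$. Choose among them a basis $f_1,\dots,f_r$ of their span. Then $r$ is bounded in terms of $n$. By the effective Nullstellensatz [14], $1=\sum_jg_jf_j$ for rational polynomials $g_j$ whose degrees are bounded in terms of $n$.

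The coefficients of the $g_j$ solve an integer linear system of bounded size. By Cramer's rule, they can be chosen at most $e^{Ct}$ in absolute value. Evaluating at our real point gives $1\le e^{Ct}e^{-C_0t}$, where $C$ depends only on $A$. This is false if $C_0>C$.

So there is a common algebraic zero $(x',Y')$, and both components are nonzero because of the normalization. Apply Lemma 3 to $x'x'^\top$ and $Y'$. ∎

### B. Contact sets have zero entropy

Let $S$ be the shift on $[m]^{\mathbb Z}$. The *past* of $\omega$ is $(\omega_t)_{t<0}$ and its *future* is $(\omega_t)_{t\ge0}$. A *subshift* is a closed shift-invariant set. It has *zero entropy* if its number of factors of length $k$ is at most $e^{o(k)}$.

A *contact set* for $(A,Q)$ is a subshift $\Sigma$ with continuous maps $X:\Sigma\to\{xx^\top:|x|=1\}$ and $P:\Sigma\to\mathbb S$ such that:

- **(C1)** $X(S\omega)$ is a multiple of $R(A_{\omega_0})X(\omega)$, and $P(\omega)=Q+A_{\omega_0}^\top P(S\omega)A_{\omega_0}$.
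- **(C2)** The numbers $\langle P(\omega')-P(\omega),X(\omega)\rangle$, for $\omega,\omega'\in\Sigma$, are all nonnegative or all nonpositive.
- **(C3)** One of $X$ and $P$ depends only on the past, and the other only on the future.
- **(C4)** For some $C$ and $\theta<1$, we have $\|X(\omega)-X(\omega')\|\le C\theta^T$ whenever $Z_T(\omega)=Z_T(\omega')$. Here $Z_T$ is the block of $T$ letters nearest to the origin in the half on which $X$ depends.

**Proposition 2.** If $A$ is arithmetic and $Q$ is positive definite, every contact set for $(A,Q)$ has zero entropy.

*Proof.* Suppose not. By the variational principle, $\Sigma$ carries an ergodic measure $\mu$ of entropy $h>0$. Let $\mathcal F$ be the $\sigma$-algebra generated by the half on which $P$ depends. We use two standard facts [15], where $H$ denotes Shannon entropy.

- **(E1)** For any sets of $e^{o(t)}$ words of length $t$, the probability that $\omega_0\cdots\omega_{t-1}$ belongs to the set tends to zero. This follows from the Shannon–McMillan theorem.
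- **(E2)** $H(Z_T)=Th+o(T)$ and $H(Z_T\mid\mathcal F)=Th$.

*Step 1: an equivariant subspace.* Let $L(\omega)\subseteq\mathbb S$ be the smallest subspace carrying the conditional law of $X$ given $\mathcal F$. It is the range of $\mathbb E[X\otimes X\mid\mathcal F]$. Almost surely, it contains $X(\omega)$ and is contained in any other $\mathcal F$-measurable subspace with this property.

If $\mathcal F$ is the past, one such subspace is $R(A_{\omega_{-1}})L(S^{-1}\omega)$. If $\mathcal F$ is the future, one such subspace is $R(A_{\omega_0})^{-1}L(S\omega)$. Since $\mu$ is invariant, the resulting inequality between dimensions is almost surely an equality. Therefore
$$L(S\omega)=R(A_{\omega_0})L(\omega)\quad\text{almost surely}. \tag{4}$$
By ergodicity, $\dim L$ is almost surely a constant $r\ge1$.

*Step 2: the case $r=d$.* For each value $P_1$ of $P$, let $\mathcal C(P_1)$ be the convex cone generated by $\{X(\omega):P(\omega)=P_1\}$. If $P_1\ne P_2$, then (C2) shows that the hyperplane orthogonal to $P_1-P_2$ separates $\mathcal C(P_1)$ from $\mathcal C(P_2)$. So only countably many of these cones have nonempty interior.

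Since $P$ is $\mathcal F$-measurable and $r=d$, the cone $\mathcal C(P(\omega))$ has nonempty interior almost surely. Hence some set $G=\{P=P_1\}$ has positive measure.

If $\omega$ and $S^t\omega$ both lie in $G$, then the word $\omega_0\cdots\omega_{t-1}$ satisfies (3) with $P=P_1$. Lemma 2 and (E1) give $\mu(G\cap S^{-t}G)\to0$. This contradicts the ergodic theorem, by which these numbers have Cesàro limit $\mu(G)^2>0$.

*Step 3: the subspace $L$ carries little information.* Identify subspaces with their orthogonal projectors, and partition the space of linear maps on $\mathbb S$ into cubes of side $\theta^T$. At most $e^{C_1T}$ cubes contain projectors, for a constant $C_1$. Let $L_T$ be the cube containing $L$. We claim that
$$H(L_T)=o(T). \tag{5}$$

Take $k$ copies $\omega^1,\dots,\omega^k$ of $\omega$ that share its $\mathcal F$-half and are conditionally independent given $\mathcal F$. Let $Z=(Z_T(\omega^1),\dots,Z_T(\omega^k))$. By (E2),
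$$H(Z)-H(Z\mid\mathcal F)\le kH(Z_T)-kTh=o(T).$$
Since $L_T$ is $\mathcal F$-measurable, its mutual information with $Z$ is also $o(T)$.

Fix $\eta>0$. Conditionally independent samples of $X$ eventually span $L$. We can therefore choose $k$ and $\beta>0$, independently of $T$, with the following property. With probability at least $1-\eta$, some $r$ of the matrices $X(\omega^j)$ span a parallelepiped of $r$-dimensional volume at least $\beta$. Let $\mathcal I$ be the first such set of indices, or $\varnothing$ if there is none.

By (C4), the values of $Z$ and of $\mathcal I\ne\varnothing$ confine $L$ to a ball of radius $C(\beta)\theta^T$. This ball meets a number of cubes bounded independently of $T$. Hence
$$H(L_T)\le o(T)+H(\mathcal I)+H(L_T\mid Z,\mathcal I)\le o(T)+O(1)+\eta C_1T .$$
As $\eta$ is arbitrary, (5) follows.

*Step 4: the case $r<d$.* Call a cube *heavy* if its probability is at least $e^{-4H(L_T)-1}$. By (5), there are $e^{o(T)}$ heavy cubes. By Markov's inequality, their total probability is at least $3/4$. So, with probability at least $1/2$, both $L(\omega)$ and $L(S^t\omega)$ lie in heavy cubes.

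In each heavy cube $\Gamma$, choose a subspace $L_\Gamma$ of dimension $r$ that contains a matrix $x_\Gamma x_\Gamma^\top$ with $|x_\Gamma|=1$. Since $r<d$, we can also choose $Y_\Gamma\perp L_\Gamma$ of norm one.

Suppose that $L(\omega)\in\Gamma$ and $L(S^t\omega)\in\Gamma'$, and let $w=\omega_0\cdots\omega_{t-1}$. Project $x_\Gamma x_\Gamma^\top$ onto $L(\omega)$, and project $Y_{\Gamma'}$ onto $L(S^t\omega)^\perp$. Each moves by at most $C\theta^T$. Thus (4) gives
$$|Y_{\Gamma'}[A_wx_\Gamma]|\le C\|A_w\|^2\theta^T .$$
Take $T=C_2t$, with a constant integer $C_2$ so large that the right-hand side is at most $e^{-C_0t}$. By Lemma 4, each pair $(\Gamma,\Gamma')$ allows at most $(mt)^{2d}$ words. So $e^{o(t)}$ words carry probability at least $1/2$, contradicting (E1). ∎

### C. Proof of Theorem 2

We treat $J^\star$ and $J^\circ$ together. Locally uniformly in $A$, the normalized images of $\mathcal K\setminus\{0\}$ under the modes lie in a compact set $\mathcal K_0\subset\operatorname{int}\mathcal K$ of unit vectors. Birkhoff's theorem [16] says that such maps uniformly contract the Hilbert metric. Hence the normalized image of $\mathcal K\setminus\{0\}$ under a word of length $T$ has diameter at most $C\theta^T$, for some $\theta<1$.

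Consequently, every $\omega\in[m]^{\mathbb Z}$ determines a state
$$x(\omega)=\lim_{T\to\infty}\frac{A_{\omega_{-1}}\cdots A_{\omega_{-T}}v}{|A_{\omega_{-1}}\cdots A_{\omega_{-T}}v|}\in\mathcal K_0,$$
which does not depend on $v\in\mathcal K\setminus\{0\}$.

There is $\varepsilon>0$ such that $x\pm\varepsilon u\in\mathcal K$ for all $x\in\mathcal K_0$ and all unit vectors $u$. Since $\mathcal K$ is invariant and pointed, it follows that $\|A_w\|\le C|A_wx|$ for $x\in\mathcal K_0$. By (2), every optimal signal $\sigma$ from a point of $\mathcal K_0$ therefore satisfies
$$\|A_{\sigma|t}\|\le C\gamma^t. \tag{6}$$

Let $\Sigma(z)$ be the subshift of all $\omega$ such that $\omega_t$ is optimal at $x(S^t\omega)$ for every $t\in\mathbb Z$. Let $W_k(z)$ be its set of factors of length $k$.

**Lemma 5.** The subshift $\Sigma(z)$ is a contact set.

*Proof.* Put $X(\omega)=x(\omega)x(\omega)^\top$, and let $P(\omega)=P_\sigma$, where $\sigma$ is the future of $\omega$. This series converges uniformly by (6). Conditions (C1), (C3) and (C4) follow from the definitions. For (C2), note that $P(\omega')[x(\omega)]$ is the cost of some signal from $x(\omega)$, whereas $P(\omega)[x(\omega)]=J(x(\omega))$. ∎

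**Lemma 6.** Given $z_0$ and $k$, there are $s_0$ and a neighborhood of $z_0$ with the following property. For $z$ in this neighborhood, consider any optimal signal from a state of $\mathcal K\setminus\{0\}$. All its factors of length $k$ that start at a time $s\ge s_0$ belong to $W_k(z_0)$. In particular, $W_k(z)\subseteq W_k(z_0)$.

*Proof.* Otherwise, a fixed word outside $W_k(z_0)$ occurs at times $s_j\to\infty$ in optimal signals of problems $z_j\to z_0$. Shift these signals by $s_j$ and extract a limit $\omega\in[m]^{\mathbb Z}$. By uniform contraction, the normalized states at times $s_j+t$ converge to the state $x(S^t\omega)$ of the problem $z_0$. Optimality passes to the limit by Proposition 1. So $\omega\in\Sigma(z_0)$, a contradiction.

The last assertion holds because each factor of $\Sigma(z)$ occurs at arbitrarily late times in optimal signals. ∎

Call $z$ *tie-free* if any two elements of $\Sigma(z)$ with the same past have the same letter at time $0$.

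**Lemma 7.** The tie-free problems form an open set, and each of them has the property stated in Theorem 2.

*Proof.* Let $z$ be tie-free. By compactness, there is $k$ such that the first $k$ letters of a word in $W_{k+1}(z)$ determine its last letter. By Lemma 6, nearby problems are tie-free too.

Take $s_0$ from Lemma 6 for the length $k+1$. Let $\mathcal S$ be the set of signals whose factors of length $k+1$, from time $s_0$ on, all lie in $W_{k+1}(z)$. Such a signal is determined by its first $s_0+k$ letters, and it is eventually periodic. So $\mathcal S$ is finite. By Lemma 6, it contains all optimal signals from $\mathcal K\setminus\{0\}$ for all nearby problems.

From time $s_0$ on, each $\sigma\in\mathcal S$ coincides with the future of an element of $\Sigma(z)$. By (6), the product over its period is Schur stable, and it remains so near $z$. Thus $P_\sigma$ is finite, and it is obtained by solving a linear Lyapunov equation. The formula for $J$ and the rationality of $P_\sigma$ follow. ∎

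It remains to prove density. By Lemma 1, the next result suffices.

**Lemma 8.** Let $z_0=(A,Q_0)$ be a problem in the class, with $A$ arithmetic. For almost every $(\lambda,Q)$ in some neighborhood of $(1,Q_0)$, the problem $(\sqrt\lambda A,Q)$ is tie-free.

*Proof.* The states $x(\omega)$ do not depend on $(\lambda,Q)$. After slightly increasing $\gamma<1$, we may assume that the optimal signals from $\mathcal K_0$ of all these problems satisfy (6) for the unscaled system $A$. We also take $\lambda\gamma^2$ bounded away from $1$.

*A sublevel estimate.* Let $\mathcal D$ be the compact set of triples $(x,\sigma,\sigma')$ such that $x\in\mathcal K_0$, $\sigma_0\ne\sigma_0'$, and both signals satisfy (6). Let $x_t$ and $x_t'$ be the corresponding trajectories of $A$ from $x$, and put
$$G(\lambda)=\sum_{t\ge0}\lambda^t\big(x_tx_t^\top-x_t'x_t'^\top\big).$$
The difference between the costs of the two signals is $\langle Q,G(\lambda)\rangle$.

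The functions $G$ form a compact family of holomorphic maps on the disc $|\lambda|<\gamma^{-2}$. None of them vanishes identically, because $x_1\ne\pm x_1'$ by Lemma 1. By compactness, there are $r\ge1$, $c>0$ and an interval $I$ around $1$ with the following property. Each $G$ has an entry $g$ such that $|g^{(j)}|\ge c$ throughout $I$, for some $0\le j\le r$.

We use the classical estimate [17] that $|g^{(j)}|\ge c$ on an interval, with $j\ge1$, implies that $\{|g|\le\delta\}$ has measure at most $C_j(\delta/c)^{1/j}$. It shows that, for small $\delta$, the set of $\lambda\in I$ with $\|G(\lambda)\|\le\sqrt\delta$ has measure at most $C\delta^{1/(2r)}$. For any other $\lambda$, the matrices $Q$ in a fixed ball with $|\langle Q,G(\lambda)\rangle|\le\delta$ form a set of measure at most $C\sqrt\delta$. Hence, uniformly over $\mathcal D$,
$$\operatorname{meas}\{(\lambda,Q):|\langle Q,G(\lambda)\rangle|\le\delta\}\le C\delta^{1/(2r)}. \tag{7}$$

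*Covering the ties.* If $z=(\sqrt\lambda A,Q)$ is not tie-free, there are $\omega,\omega'\in\Sigma(z)$ with the same past and $\omega_0\ne\omega_0'$. The state $x(\omega)$ and the two futures form a triple in $\mathcal D$ with $\langle Q,G(\lambda)\rangle=0$.

By contraction and (6), the letters of $\omega$ and $\omega'$ at times $-t,\dots,t-1$ determine $G$ on $I$ up to an error $Ce^{-at}$. Here $a>0$ is a constant.

Choose $0<\varepsilon<a/(8r)$. By Lemma 5 and Proposition 2, there is $k$ with $\#W_k(z_0)\le e^{\varepsilon k}$. Shrink the neighborhood so that $W_k(z)\subseteq W_k(z_0)$, using Lemma 6. Over the whole neighborhood, at most $m^{2k}e^{4\varepsilon t}$ pairs of blocks of length $2t$ can then arise.

For each pair that arises, fix one representative triple. Every parameter that is not tie-free lies in the sublevel set (7) of some representative, with $\delta=Ce^{-at}$. These parameters therefore have outer measure at most
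$$Cm^{2k}e^{4\varepsilon t-at/(2r)},$$
which tends to zero as $t\to\infty$. ∎

This completes the proof of Theorem 2.

### D. Proof of Theorem 3

Here $J=J^\star$. Fix a problem $z_0$ of the class and a small compact neighborhood $\mathcal N$ of it. We may assume that (1) and (2) hold with uniform constants on $\mathcal N$. We may also fix $a\in(0,1)$ such that $|A_iv|\ge a|v|$ for all $i$ and $v$ throughout $\mathcal N$. Unless stated otherwise, constants depend only on $\mathcal N$.

The first lemma says that, along an optimal trajectory, a quadratic form forgets everything except its value on the trajectory.

**Lemma 9.** Let $y_0,\dots,y_k$ be part of a nonzero optimal trajectory, and let $B$ be the product of its $k$ modes. For a unit vector $v$, write $B^{-1}v=\tau y_0+e$ with $e\perp y_0$. Then
$$|\tau|\le\frac C{|y_k|},\qquad|e|\le Cb^{-k}\frac{|y_k|}{|y_0|}. \tag{8}$$
Consequently, if $E\in\mathbb S$ and $E[y_0]=0$, then $\|R(B^{-\top})E\|\le Cb^{-k}\|E\|$.

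*Proof.* Let $v_j$ be the preimage of $v$ at time $j$, and write $v_j=\tau_jy_j+e_j$ with $e_j\perp y_j$. By (1),
$$|e_j||y_j|=|v_j\wedge y_j|\le Cb^{-(k-j)}|y_k|.$$
For $j=0$, this is the bound on $e$. If $i$ is the letter at time $j$, then $v_j=\tau_{j+1}y_j+A_i^{-1}e_{j+1}$. Using (2), we obtain
$$|\tau_j-\tau_{j+1}|\le C\frac{|e_{j+1}|}{|y_j|}\le C\frac{b^{-(k-j)}|y_k|}{|y_j||y_{j+1}|}\le C\frac{b^{-(k-j)}}{|y_k|}.$$
Summing, and using $|\tau_k|\le1/|y_k|$, proves (8). Finally, $E[B^{-1}v]=2\tau y_0^\top Ee+E[e]$, which is at most $Cb^{-k}\|E\|$ in absolute value. ∎

Given an optimal trajectory $y_s$ with $|y_0|=1$ and signal $\sigma$, define
$$P_0=J(y_0)\,y_0y_0^\top,\qquad P_{s+1}=A_{\sigma_s}^{-\top}(P_s-Q)A_{\sigma_s}^{-1}. \tag{9}$$
The Bellman equation gives $P_s[y_s]=J(y_s)$. It also gives, for every $v$,
$$J(A_{\sigma_s}v)-P_{s+1}[A_{\sigma_s}v]\ge J(v)-P_s[v]. \tag{10}$$

**Lemma 10.** There is $K$, depending only on $\mathcal N$, such that $\|P_s\|\le K$ for all $s$.

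*Proof.* The matrices $\Pi_s=J(y_s)\,y_sy_s^\top/|y_s|^4$ are uniformly bounded, and $\Pi_0=P_0$. The matrices
$$E_{s+1}=A_{\sigma_s}^{-\top}(\Pi_s-Q)A_{\sigma_s}^{-1}-\Pi_{s+1}$$
are also uniformly bounded, and $E_{s+1}[y_{s+1}]=0$. We have
$$P_s-\Pi_s=\sum_{j=1}^sR(B_{j,s}^{-\top})E_j,$$
where $B_{j,s}$ is the product of the modes from time $j$ to time $s$. By Lemma 9, this sum is bounded by a geometric series. ∎

For $z\in\mathcal N$, we now let $\Sigma(z)$ be the set of $\omega\in[m]^{\mathbb Z}$ that admit *witnesses*. These are vectors $x_t\ne0$ and matrices $P_t\in\mathbb S$, for $t\in\mathbb Z$, such that
$$x_{t+1}=A_{\omega_t}x_t,\qquad P_t=Q+A_{\omega_t}^\top P_{t+1}A_{\omega_t},\qquad\|P_t\|\le K,$$
$$P_t[v]\le J(v)\ \text{ for all }v,\qquad P_t[x_t]=J(x_t).$$
These conditions imply that the trajectory $x_t$ is optimal. Again, let $W_k(z)$ be the set of factors of length $k$.

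Witnesses normalized by $|x_0|=1$ have convergent subsequences, and $J$ is jointly continuous. Hence $\Sigma(z)$ is a subshift, and for each $k$,
$$W_k(z)\subseteq W_k(z_0)\quad\text{for all }z\text{ sufficiently close to }z_0. \tag{11}$$

**Lemma 11.** The subshift $\Sigma(z)$ is a contact set.

*Proof.* Put $X(\omega)=x_0x_0^\top$, with $|x_0|=1$, and $P(\omega)=P_0$. We check that these maps are well defined. Consider two sequences $\omega,\omega'$ with any choice of witnesses.

If their first $T$ future letters agree, then (1) and (2) give
$$|x_0\wedge x_0'|\le Cb^{-T}|x_T||x_T'|\le Cb^{-T}.$$
So $X$ depends only on the future and satisfies (C4).

Suppose instead that their last $k$ past letters agree, with product $B$. Then $P_0-P_0'=R(B^{-\top})E$, where $E=P_{-k}-P_{-k}'$. Let $u=x_{-k}/|x_{-k}|$. Since $P_{-k}[u]=J(u)\ge P_{-k}'[u]$, we can write
$$E=E[u]\,uu^\top+E',\qquad E[u]\ge0,\qquad E'[u]=0.$$
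Lemma 9 gives $P_0-P_0'\succeq-Cb^{-k}I$. Exchanging the two sequences, we get $\|P_0-P_0'\|\le Cb^{-k}$. So $P$ is a continuous function of the past.

Condition (C1) holds by definition. Condition (C2) holds because $P_0'[x_0]\le J(x_0)=P_0[x_0]$. ∎

Put $\kappa=\log b/(2\log(1/a))$, and fix numbers $\alpha,\beta$ with
$$\frac1{1+\kappa}<\beta<\alpha<1 .$$
Then $\eta=\beta(1+\kappa)-1$ is positive, and $\zeta=b^{-\alpha}a^{-2(1-\alpha)}$ is smaller than one. The next lemma shows that a single regular point forces positive entropy.

**Lemma 12.** There is $h_0>0$, depending only on $\mathcal N$, $\alpha$ and $\beta$, with the following property. Let $z\in\mathcal N$. Suppose that there are a unit vector $x$ and $\Lambda<\infty$ such that
$$|J(y)-J(x)|\le\Lambda|y-x|^\alpha\qquad\text{whenever }|y-x|\le1. \tag{12}$$
Then $\#W_k(z)\ge e^{h_0k}$ for every $k\ge1$.

*Proof.* Let $\delta>0$ be small. For each unit vector $y_0$ with $|y_0-x|\le\delta$, choose an optimal trajectory $y_s$. Stop it at the first time $T$ with $|y_T|^2\le\delta^\beta$. We call its first $T$ letters the *stopped word* of $y_0$. From $|y_s|\ge a^s$ and (2), we get
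$$b^{-T}\le\delta^{\beta\kappa},\qquad T\le C_3\log(1/\delta),\qquad|y_s|^2\ge a^2\delta^\beta\quad(s\le T), \tag{13}$$
for a constant $C_3$.

*There are many stopped words.* If $y_0$ and $y_0'$ have the same stopped word, then (1) and (13) give
$$|y_0\wedge y_0'|\le Cb^{-T}\delta^\beta\le C\delta^{1+\eta}.$$
The initial states contain an arc of length $\delta$. So there are at least $C^{-1}\delta^{-\eta}$ distinct stopped words.

*The forms (9) almost lie below $J$.* Let $C_\Lambda$ denote constants that may also depend on $\Lambda$. For $\tau\in\mathbb R$ and $e\perp y_0$, we have
$$J(\tau y_0+e)-P_0[\tau y_0+e]\ge-C_\Lambda\big(\delta^\alpha\tau^2+|\tau|^{2-\alpha}|e|^\alpha\big). \tag{14}$$
Indeed, if $\tau\ne0$ and $|e|\le|\tau|/2$, the left-hand side equals $\tau^2(J(y_0+e/\tau)-J(y_0))$, and (12) applies to both points. Otherwise, the left-hand side is at least $-\tau^2J(y_0)$, and $\tau^2\le2|\tau|^{2-\alpha}|e|^\alpha$.

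Let $v$ be a unit vector and $s\le T$. Iterate (10) back to time $0$, then apply (14), (8) and (13). This gives
$$J(v)-P_s[v]\ge-C_\Lambda\Big(\frac{\delta^\alpha}{|y_s|^2}+\frac{b^{-\alpha s}}{|y_s|^{2(1-\alpha)}}\Big)\ge-C_\Lambda\big(\delta^{\alpha-\beta}+\zeta^s\big). \tag{15}$$

*Most factors belong to $\Sigma(z)$.* Fix $k$. We claim that there is $s_0\ge k$ such that, for all small $\delta$, every factor of length $k$ of a stopped word that starts at a time $s\in[s_0,T-s_0]$ belongs to $W_k(z)$.

Otherwise, a fixed word outside $W_k(z)$ occurs at times $s_j$, with $\delta_j\to0$, $s_j\to\infty$ and $T_j-s_j\to\infty$. Shift time by $s_j$ and normalize the state at that time. By Lemma 10, we can extract limits of the letters, the states and the forms (9). By (15), the limiting forms lie below $J$. They touch $J$ along the limiting trajectory. So the limits are witnesses for a sequence that contains the excluded word, a contradiction.

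*Conclusion.* Put $\nu=\max\{1,\#W_k(z)\}$. Cutting into blocks shows that there are at most $m^{2s_0+k}\nu^{T/k}$ stopped words of length $T$. Summing over $T\le C_3\log(1/\delta)$ gives
$$C^{-1}\delta^{-\eta}\le C_3\log(1/\delta)\,m^{2s_0+k}\,\delta^{-C_3(\log\nu)/k}.$$
Letting $\delta\to0$, we obtain $(\log\nu)/k\ge\eta/C_3$. So we may take $h_0=\eta/C_3$. ∎

Now suppose that the system of $z_0$ is arithmetic, with any positive definite cost. By Lemma 11 and Proposition 2, there is $k$ with $\#W_k(z_0)<e^{h_0k}$. By (11), the same inequality holds on an open neighborhood of $z_0$.

By Lemma 12, no problem in this neighborhood satisfies (12), for any unit vector $x$ and any $\Lambda$. Since $J$ is locally bounded and homogeneous, the $\limsup$ in Theorem 3 is infinite at every $x\ne0$.

The union of these neighborhoods is open, and it is dense in the class by Lemma 1. This completes the proof of Theorem 3.

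## V. Conclusions

We determined the generic regularity of the value functions for two open classes of switched linear systems with positive definite quadratic costs. For cone-preserving systems, under stabilizability for $J^\star$ and stability for $J^\circ$, finitely many quadratic forms generically give the value function exactly on the cone. This is a generic condition for piecewise differentiability, of the kind sought in [1]. For stabilizable area-expanding systems, the optimal value function is generically differentiable at no nonzero state, so no piecewise smooth template can be exact.

Genericity here means open and dense. We have not shown that the exceptional sets have Lebesgue measure zero, and we have no bound on the number of pieces in Theorem 2. The generic behavior outside the two classes, including near the rotations of [1], is not settled by our results.

## References

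[1] G. O. Berger, "On the differentiability of the value function of switched linear systems under arbitrary and controlled switching," arXiv:2511.20037, 2025.

[2] W. Zhang, J. Hu, and A. Abate, "On the value functions of the discrete-time switched LQR problem," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[3] H. Harder and S. Peitz, "On the continuity and smoothness of the value function in reinforcement learning and optimal control," arXiv:2403.14432, 2024.

[4] L. Ninite, A. Banse, G. O. Berger, and R. M. Jungers, "A path-complete approach for optimal control of switched systems," arXiv:2602.04310, 2026.

[5] F. Cordiano, K. He, and B. De Schutter, "On the value function of infinite-horizon optimal control of piecewise affine systems," arXiv:2608.19530, 2026.

[6] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, 2017.

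[7] T. Bousch and J. Mairesse, "Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture," *J. Amer. Math. Soc.*, vol. 15, 2002.

[8] J. Bochi and M. Rams, "The entropy of Lyapunov-optimizing measures of some matrix cocycles," *J. Mod. Dyn.*, vol. 10, 2016.

[9] G. Contreras, "Ground states are generically a periodic orbit," *Invent. Math.*, vol. 205, 2016.

[10] R. Gao, W. Shen, and R. Zhang, "Typicality of periodic optimization over an expanding circle map," arXiv:2501.10949, 2025.

[11] A. Nogueira, B. Pires, and R. A. Rosales, "Asymptotically periodic piecewise contractions of the interval," *Nonlinearity*, vol. 27, 2014.

[12] J. Tits, "Free subgroups in linear groups," *J. Algebra*, vol. 20, 1972.

[13] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[14] J. Kollár, "Sharp effective Nullstellensatz," *J. Amer. Math. Soc.*, vol. 1, 1988.

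[15] K. Petersen, *Ergodic Theory*. Cambridge University Press, 1983.

[16] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[17] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.
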